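# Nonparametric Estimation of a Deterioration Law from Two Random Inspections: Rates under Rank Preservation

Claude

*Autonomous unpublished manuscript*

This article deals with the distribution of the age at which a deteriorating unit reaches a threshold, when each of $n$ units is read, without error, at only two random ages. Treated as interval-censored data, such readings give cube-root rates, up to a logarithm. Pavement engineers add the hypothesis that units keep their rank as they age. We measure departures from it, ties included, by a turnover $\eta$, and we construct an estimator with pointwise risk $O\{n^{-1/2}+(\eta/n)^{1/3}\}$ at interior ages. The distribution functions are assumed Lipschitz in age. The inspection ages must be independent of the deterioration and have a density bounded below on a given rectangle. Neither this density nor $\eta$ has to be known. For bounded densities, the rate is minimax if the two inspections are separated or if $\eta\le1/\log n$. For rank-preserving paths with continuous laws, independent uniform ages and additional smoothness, a kernel correction is asymptotically equivalent to the empirical distribution function of the unobserved crossing ages. In contrast, regularly spaced inspections can guarantee the root-$n$ rate only if their number per unit is at least of order $\sqrt n$.

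**Keywords** Degradation data; Interval censoring; Isotonic regression; Minimax rate; Pavement deterioration; Rank preservation.

## 1. Introduction

Pavement management relies on an evolution law, which gives the probability that a road section has reached a given level of deterioration at a given age. Senga Kiessé et al. (2014) compare a survival data analysis method (SDAM), a logistic mixed model and a discrete kernel smoother for describing this evolution. The SDAM fits a Weibull law to the censored crossing ages, separately for each threshold. Only afterwards does it invoke *robustness*, the hypothesis that a section which is ahead of another stays ahead, in order to draw individual curves. This leaves two questions open. Does robustness help in estimating the law itself? Can it replace the parametric model?

Without such a hypothesis, the nonparametric theory is well developed. The rate is $n^{-1/3}$ with one inspection (Groeneboom and Wellner, 1992), and also with two inspections that stay apart (Groeneboom, 1996). When the two inspections can be arbitrarily close, the optimal rate is $(n\log n)^{-1/3}$ (Birgé, 1999; Groeneboom and Ketelaars, 2011). Mösching and Dümbgen (2020) estimate all thresholds jointly from one reading per unit, and obtain $n^{-1/3}$ under the Lipschitz condition used below. The covariate-adjusted estimator of van der Vaart and van der Laan (2006) also has the cube-root rate. In a related direction, Abramson and Müller (1994) and Dawson and Müller (2018) reconstruct trajectories from observed levels and slopes.

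We show that robustness changes the exponent. Under hypotheses H1–H2 below, two readings per section give the rate

$$n^{-1/2}+(\eta/n)^{1/3},$$

where $\eta$ is the turnover of ranks at the single quantile being estimated. Thus robustness without ties gives the parametric rate, for curves of unknown shape, and the usual cube-root rate survives if robustness fails. One estimator covers the whole range. We also prove lower bounds, and we give conditions under which the censoring has no first-order effect at all.

The estimator uses known devices: equipercentile equating (Kolen and Brennan, 2014), nearest-neighbour matching (Abadie and Imbens, 2006) and the min–max formula of isotonic regression (Robertson and Wright, 1980). The kernel correction is an augmented weighting estimator in the sense of Robins et al. (1994). The new element is an iteration in which each inspection supplies the ranks for the other, and the error in these ranks enters only through a variance.

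The model is described in Sec. 2. Section 3 gives the estimator, its risk, the lower bounds and the kernel correction. Section 4 applies the results to pavement models, and Sec. 5 discusses their scope.

## 2. Survival Data Framework

### 2.1. *Observations*

Ages are scaled to $[0,1]$. The deterioration of a section is a real process $Y(t)$ with nondecreasing, right-continuous paths. It reaches the threshold $\tau$ at the age $T_\tau=\inf\{t:Y(t)\ge\tau\}$, and the evolution law is

$$F(t,\tau)=\Pr(T_\tau\le t)=\Pr\{Y(t)\ge\tau\}.$$

A *half-line* is a set $[y,\infty)$, $(y,\infty)$, $\emptyset$ or $\mathbb R$. For a half-line $H$, we write $F(t,H)=\Pr\{Y(t)\in H\}$.

We observe $n$ independent copies of $(T,T',Y(T),Y(T'))$, where the inspection ages $(T,T')$ are independent of $Y$. We use the following hypotheses.

**H1.** For some $L\ge1$, we have $|F(t,\tau)-F(s,\tau)|\le L|t-s|$ for all $s,t,\tau$.

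**H2.** The pair $(T,T')$ has a density $g$ with $g\ge g_0>0$ on $I\times I'$, where $I,I'\subset[0,1]$ are given intervals of positive lengths $|I|$ and $|I'|$.

By monotone convergence, H1 extends to all half-lines. Hypothesis H2 allows dependent ages, and the two intervals may coincide or be far apart. We call the inspections *separated* if $|T-T'|$ is bounded away from zero.

Let $z(t)$ be the distance from $t\in I$ to the endpoints of $I$, and define $z'(s)$ likewise for $s\in I'$. Unless otherwise stated, $C,C_0,C_1,\dots$ depend only on $L$, $g_0$, $|I|$ and $|I'|$.

### 2.2. *Robustness and Turnover*

For $u\in[0,1]$, let $A_s=\{F(s,Y(s))\le u\}$. This is the event that the section belongs, at age $s$, to the most deteriorated fraction $u$ of the population. It has the form $\{Y(s)\in H\}$ for a half-line $H$, and $\Pr(A_s)\le u$. We define the *turnover* at level $u$ by

$$\eta(u)=u-\inf_{s,s'\in I\cup I'}\Pr(A_s\cap A_{s'}).$$

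If the laws of the $Y(s)$ are continuous, $\eta(u)$ is the largest proportion of the population that leaves this group between two ages.

Robustness means that $Y(t)=Q(t,U)$ for a real random variable $U$ and a function $Q$ nondecreasing in its second argument. The events $A_s$ are then nested, so that $\eta(u)=\sup_s\{u-\Pr(A_s)\}$. This is at most the largest atom of the $Y(s)$, and it is zero for continuous laws.

In general, writing $\eta=\eta(u)$, we have $u-\eta\le\Pr(A_s)\le u$ and $\Pr(A_s\triangle A_{s'})\le2\eta$. Since half-lines are nested, it follows that, for $s,s'\in I\cup I'$,

$$\Pr\big[\{Y(s)\in H\}\triangle\{Y(s')\in H'\}\big]\le|F(s,H)-u|+|F(s',H')-u|+4\eta. \tag{1}$$

## 3. Nonparametric Rank Matching

### 3.1. *Estimator*

Suppose that the reading at $T'$ revealed the rank of each section. Among the sections with $T$ near $t$, those having reached $\tau$ would be essentially those whose normalized rank is below $F(t,\tau)$. One could then locate $F(t,\tau)$ as a boundary, which is easier than estimating a proportion. The ranks are unknown, but a preliminary estimate of $F$ approximates them, and the operation can be repeated.

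A *pilot* on $I'$ is a random function $F^\circ(s,H)\in[0,1]$, $s\in I'$, which is nondecreasing in $H$ for inclusion. Its *score*

$$S^\circ(s,y)=\tfrac12\big\{F^\circ(s,[y,\infty))+F^\circ(s,(y,\infty))\big\}$$

is nonincreasing in $y$. One step of the method takes a pilot on $I'$ and a block of $q^2$ new sections, and returns a pilot $F^+$ on $I$.

1. Cut $I$ into equal intervals $I_1,\dots,I_q$ with midpoints $t_1<\dots<t_q$. Let $s_1<\dots<s_q$ be the corresponding midpoints for $I'$. Column $a$ consists of the sections of the block with $T\in I_a$ and $T'\in I'$. If some column is empty, return $F^+=0$.

2. Fill cell $(a,b)$ of a $q\times q$ table with the section of column $a$ whose age $T'$ is nearest to $s_b$. A section may fill several cells. Let $Y_{ab}$ and $Y'_{ab}$ be its readings at $T$ and $T'$.

3. Rank all the cells by increasing score $S_{ab}=S^\circ(s_b,Y'_{ab})$, breaking ties by independent uniform variables $\xi_{ab}$. Let $R_{ab}$ be the rank divided by $q^2$.

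4. If $D$ cells in columns $a,\dots,a'$ have their first reading in $H$, let $Q_{a,a'}(H)$ be the $D$th smallest value of $R$ in these columns, or zero if $D=0$. Return

$$F^+(t,H)=\min_{a'\ge a_0}\ \max_{a\le a_0}Q_{a,a'}(H),\qquad t\in I_{a_0}. \tag{2}$$

The function $F^+$ is nondecreasing in $t$ and in $H$, so the estimated laws for different thresholds never cross.

For $n\ge4$, let $J$ be the largest integer with $4+4^2+\dots+4^J\le n$. Starting from the pilot zero, apply the step to disjoint blocks with $q=2,4,\dots,2^J$. Exchange the roles of $(T,I)$ and $(T',I')$ after each step. We denote the final output by $\hat F_n$ when the alternation is arranged to end on $I$, and by $\hat F'_n$ when it ends on $I'$. The construction uses none of $L$, $g$, $g_0$ and $\eta$.

### 3.2. *Asymptotic Properties*

#### 3.2.1. *Rate of Convergence*

We need two classical facts. First, let $S$ be a real random variable and put

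$$\Gamma(y,r)=\Pr(S<y)+r\Pr(S=y).$$

If $\xi$ is uniform on $[0,1]$ and independent of $S$, then $\Gamma(S,\xi)$ is uniform (Rüschendorf, 2009). The second fact is the inequality of Hájek and Rényi (1955).

**Lemma 3.1.** *If $Z_1,\dots,Z_N$ are independent and centred, and $0<c_1\le\dots\le c_N$, then*

$$\Pr\big(|Z_1+\dots+Z_j|\ge c_j\text{ for some }j\big)\le\sum_j\mathrm{Var}(Z_j)/c_j^2.$$

Fix $u\in[0,1]$ and write $\eta=\eta(u)$. We say that a pilot on $I'$ has *accuracy* $\varepsilon$ if

$$\Pr\{|F^\circ(s,H)-F(s,H)|\ge x\}\le\frac{\varepsilon^2}{z'(s)x^2} \tag{3}$$

for every interior $s$, every $x>0$ and every half-line with $|F(s,H)-u|\le4x+\eta$. Accuracy on $I$ is defined in the same way, using $z$.

**Lemma 3.2.** *Let $F^\circ$ have accuracy $\varepsilon$ on $I'$, and let $\hat u$ satisfy $\Pr(|\hat u-u|\ge x)\le\gamma^2/x^2$ for all $x>0$. If $Y$ is independent of $(F^\circ,\hat u)$, then for $s$ interior to $I'$,*

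$$\Pr\big[\{S^\circ(s,Y(s))\le\hat u\}\triangle A_s\big]\le C\{\eta+\gamma+\varepsilon z'(s)^{-1/2}\}.$$

*Proof.* For $y=Y(s)$, put $f_1=F(s,(y,\infty))$, $f_2=F(s,[y,\infty))$, $w=(f_1+f_2)/2$ and $x=|w-u|$.

On $A_s$ we have $f_2\le u$, so $f_1=2w-f_2\ge u-2x$. Outside $A_s$, the half-line defining $A_s$ is contained in $(y,\infty)$. Hence $f_1\ge u-\eta$ and $f_2=2w-f_1\le u+2x+\eta$. In both cases, $f_1$ and $f_2$ are within $2x+\eta$ of $u$.

The variable $f_1+\xi(f_2-f_1)$ is uniform. Therefore

$$\Pr(x\le\lambda)\le4\lambda+2\eta,\qquad\lambda\ge0. \tag{4}$$

Moreover, $A_s\subset\{w\le u\}$, and on the difference of these events $u-\eta\le f_1\le f_2\le u+\eta$. This difference thus has probability at most $2\eta$.

If the indicators of $\{S^\circ(s,y)\le\hat u\}$ and $\{w\le u\}$ differ, then $\hat u$ or one of the two values of $F^\circ$ in the score has an error of at least $x/2$. Given $Y$, inequality (3) bounds the probability of this by $\min(1,\beta^2/x^2)$, where $\beta^2=4\gamma^2+8\varepsilon^2/z'(s)$. By (4), the expectation of this bound is at most

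$$\int_0^1\Pr(x\le\beta p^{-1/2})\,dp\le8\beta+2\eta.\qquad\square$$

**Lemma 3.3.** *Assume H1–H2. If the pilot has accuracy $\varepsilon$ on $I'$ and is independent of the block, then $F^+$ has accuracy*

$$C_2\big[q^{-1}+\{(\eta+\varepsilon)/q^2\}^{1/3}\big]\quad\text{on }I.$$

*Proof.* Firstly, we control the filling of the table. A section falls in column $a$ with probability $\pi_a\ge g_0|I||I'|/q$. Let $\Omega$ be the event that every column $a$ contains at least $q^2\pi_a/2$ sections. The binomial Chernoff bound gives

$$\Pr(\Omega^c)\le\sum_ae^{-q^2\pi_a/8}\le C/q^2.$$

Until the last paragraph of the proof, we work on $\Omega$, conditionally on the pilot and on the column membership of all the sections. The columns are then independent. In column $a$, the ages $T'$ are independent, with density at least $g_0|I|/(q\pi_a)$ on $I'$.

Let $d_{ab}$ be the distance from $s_b$ to the age $T'$ used in cell $(a,b)$. The density bound gives

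$$\Pr(d_{ab}>\ell)\le\exp(-g_0|I|q\ell/2).$$

Let $M_{ab}$ be the number of cells filled by the section in cell $(a,b)$. These cells are consecutive. If $M_{ab}\ge2j+1$, the same section fills one of the cells $(a,b\pm j)$, so one of the two corresponding distances is at least $j|I'|/(2q)$. Thus $M_{ab}$ also has an exponential tail, and

$$\mathrm E\,d_{ab}^2\le C/q^2,\qquad\mathrm E\,M_{ab}^2\le C. \tag{5}$$

Secondly, we replace the ranks by population ranks. Let $B$ be uniform on $\{1,\dots,q\}$, let $Y$ be an independent new path, and let $\Gamma$ be the transform associated with $S=S^\circ(s_B,Y(s_B))$. Put $V_{ab}=\Gamma(S_{ab},\xi_{ab})$ and fix $v\in[0,1]$. The function $\Gamma$ is nondecreasing for the lexicographic order. Hence the cells with $V_{ab}\le v$ form an initial segment of the ranking.

The set $H_b(r)=\{y:\Gamma(S^\circ(s_b,y),r)\le v\}$ is a half-line. Define

$$p_b(r)=F(s_b,H_b(r)),\qquad\bar p_b=F(s_b,\{y:S^\circ(s_b,y)\le u\}),\qquad\rho=\frac1q\sum_b|\bar p_b-u|.$$

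Since $\Gamma(S,\xi)$ is uniform,

$$\frac1q\sum_b\int_0^1p_b(r)\,dr=v, \tag{6}$$

whatever the quality of the pilot.

The sets $\{(y,r):\Gamma(y,r)\le v\}$ and $\{(y,r):y\le u\}$ are lexicographic initial segments, so one contains the other. Consequently $p_b(r)-\bar p_b$ has the same sign for all $(b,r)$. By (6), its average absolute value is $|v-q^{-1}\sum_b\bar p_b|\le|v-u|+\rho$. It follows that

$$\frac1q\sum_b\int_0^1|p_b(r)-u|\,dr\le|v-u|+2\rho. \tag{7}$$

Thirdly, we bound the moments of

$$X_a=\frac1q\sum_b\big(\mathbf 1\{Y_{ab}\in H\}-\mathbf 1\{V_{ab}\le v\}\big),\qquad G=\frac1{q^2}\sum_{a,b}\mathbf 1\{V_{ab}\le v\}.$$

Write $f_a=F(t_a,H)$, and condition also on the ages. By H1 and (6), the mean of $X_a$ is within $Lq^{-1}(1+\sum_bd_{ab})$ of $f_a-v$. Cells filled by different sections are independent. We apply the Cauchy–Schwarz inequality within each section and then use (1). This bounds the variance of $X_a$, given the ages, by

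$$\frac1{q^2}\sum_bM_{ab}\Big\{|f_a-u|+\int_0^1|p_b(r)-u|\,dr+4\eta+\frac Lq+Ld_{ab}\Big\}.$$

Averaging over the ages, and using (5), (7) and the variance decomposition, we obtain

$$|\mathrm EX_a-(f_a-v)|\le\frac{C_0}q,\qquad\mathrm{Var}(X_a)\le\frac Cq\Big(|f_a-u|+|v-u|+\eta+\rho+\frac1q\Big). \tag{8}$$

The same argument applies to the proportion of cells with $V_{ab}\le v$ in a column, with the braces replaced by one. Since $G$ is the average of these $q$ independent proportions,

$$|\mathrm EG-v|\le C_0/q,\qquad\mathrm{Var}(G)\le C/q^2. \tag{9}$$

Fourthly, we bound the deviations of (2). Let $t\in I_{a_0}$ be interior to $I$, put $f=F(t,H)$ and $z=z(t)$, and suppose $|f-u|\le4x+\eta$. We may assume $C_1/q\le x\le1$ with $C_1=\max(8C_0,4L)$, since otherwise the required bound is trivial for $C_2\ge C_1$. Set

$$k=\min\{\lfloor qx/(4L)\rfloor,\lceil qz\rceil\}\ge1.$$

Then the columns $a_0\pm(k-1)$ exist, and $1/k\le C/(qx)+1/(qz)$.

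Consider the event $F^+(t,H)\ge f+x$, which requires $f+x\le1$. Take $v=f+x/2$ and $a_1=a_0+k-1$. For $a\le a_1$, monotonicity and H1 give $\mu_a:=v-f_a\ge x/4$. Hence (8) yields

$$\mathrm EX_a\le-\frac{\mu_a}2,\qquad\mathrm{Var}(X_a)\le\frac{C(x+\eta+\rho)}{qx}\,\mu_a. \tag{10}$$

By (9), we have $G\le f+3x/4$ except with probability $C/(qx)^2$. When this holds, every cell with $V_{ab}\le v$ has $R_{ab}\le f+3x/4$. On the event considered, (2) gives $Q_{a,a_1}(H)\ge f+x$ for some $a\le a_0$. Therefore $X_a+\dots+X_{a_1}>0$, and this sum has at least $k$ terms.

Put $c_j=(\mu_{a_1}+\dots+\mu_{a_1-j+1})/2$. Then $c_k\ge kx/8$, and

$$\sum_j\frac{\mu_{a_1-j+1}}{\max(c_j,c_k)^2}=\frac2{c_k}+\sum_{j>k}\frac{2(c_j-c_{j-1})}{c_j^2}\le\frac4{c_k}.$$

We apply Lemma 3.1 to the centred variables, with the bounds $\max(c_j,c_k)$. Together with (10), it gives

$$\Pr\{F^+(t,H)\ge f+x\}\le\frac C{q^2x^2}+\frac{C(x+\eta+\rho)}{qkx^2}. \tag{11}$$

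For the event $F^+(t,H)\le f-x$, which requires $f\ge x$, take $v=f-x/2$ and $a_1=a_0-k+1$. For $a\ge a_1$ we have $\mu_a:=f_a-v\ge x/4$ and $\mathrm EX_a\ge\mu_a/2$, with the same variance bound. If $G\ge f-3x/4$, every cell with $R_{ab}\le f-x$ has $V_{ab}\le v$. The event then forces $X_{a_1}+\dots+X_{a'}\le0$ for some $a'\ge a_0$. Lemma 3.1 gives the bound (11) again.

Finally, we remove the conditioning. Lemma 3.2 with $\hat u=u$, and the bound $q^{-1}\sum_bz'(s_b)^{-1/2}\le C$, give $\mathrm E\rho\le C(\eta+\varepsilon)$. Since $x$, $\eta$, $\rho$ and $z$ are at most one,

$$\Pr\{|F^+(t,H)-f|\ge x\}\le\frac C{q^2zx^2}+\frac{C(\eta+\varepsilon)}{q^2x^3}.$$

Applying $\min(1,y)\le y^{2/3}$ to the last term proves the lemma. $\square$

We can now state the main result.

**Theorem 3.1.** *Assume H1–H2 and $n\ge4$. For every $t$ interior to $I$ and every threshold $\tau$, with $u=F(t,\tau)$,*

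$$\mathrm E|\hat F_n(t,\tau)-F(t,\tau)|\le\frac C{\sqrt{z(t)}}\left\{\frac1{\sqrt n}+\Big(\frac{\eta(u)}n\Big)^{1/3}\right\}.$$

*In particular, if robustness holds and the laws of the $Y(s)$ are continuous, the risk is at most $C\{nz(t)\}^{-1/2}$ for every threshold.*

*Proof.* The initial pilot has accuracy $\varepsilon_0=1$. By Lemma 3.3, the output of step $j$ has accuracy

$$\varepsilon_j=C_2\big[2^{-j}+\{(\eta+\varepsilon_{j-1})/4^j\}^{1/3}\big].$$

Put $r_j=2^{-j}+(\eta/4^j)^{1/3}$, so that $r_{j-1}\le2r_j$ and $4^{-j}\le r_j^2$. Choose $A\ge1$ with $C_2\{1+(2A)^{1/3}\}\le A$. If $\varepsilon_{j-1}\le Ar_{j-1}$, then

$$\varepsilon_j\le C_2\{r_j+(2Ar_j^3)^{1/3}\}\le Ar_j.$$

By induction, $\varepsilon_J\le Ar_J$. Since $4^J>3n/16$, the estimator has accuracy $C\{n^{-1/2}+(\eta/n)^{1/3}\}$. The half-line $[\tau,\infty)$ is admissible in (3) for every $x>0$, and integration over $x$ gives the result. $\square$

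The SDAM is also used to predict the evolution of a specific section. Let $\hat S'_n$ be the score of $\hat F'_n$. For a new section read at age $s$, we predict that $T_\tau\le t$ when

$$\hat S'_n(s,Y(s))\le\hat F_n(t,\tau). \tag{12}$$

**Corollary 3.1.** *In the setting of Theorem 3.1, for $s$ interior to $I'$, the prediction (12) is wrong with probability at most*

$$C\{\eta(u)+n^{-1/2}\}\{z(t)^{-1/2}+z'(s)^{-1/2}\}.$$

*Proof.* By the preceding proof and its symmetric version, both estimators have accuracy $C(\eta+n^{-1/2})$, because $(\eta/n)^{1/3}\le\eta+n^{-1/2}$. Apply Lemma 3.2 with $\hat u=\hat F_n(t,\tau)$. The event $\{T_\tau\le t\}$ is contained in $A_t$ and has probability $u$, so it equals $A_t$ almost surely. It remains to use $\Pr(A_s\triangle A_t)\le2\eta$. $\square$

#### 3.2.2. *Lower Bounds*

We use the two-point bound (Tsybakov, 2009, Theorem 2.2). Suppose two laws of the sample have Kullback–Leibler divergence at most one, and their targets differ by $\Delta$. Then every estimator has mean absolute error at least $\Delta/(8e)$ under one of them.

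Fix $t\in(0,1)$, a threshold $\tau$ and $\eta_0\in[0,1]$. Let $\mathcal R_n(\eta_0)$ be the minimax mean absolute error for $F(t,\tau)$ over the processes satisfying H1 and $\eta(F(t,\tau))\le\eta_0$.

**Theorem 3.2.** *If $g$ is bounded, there is $c>0$, depending only on $g$, such that for $n\ge2$,*

$$\mathcal R_n(\eta_0)\ge c\left[\frac1{\sqrt n}+\Big\{\frac{\eta_0}{n(1+\eta_0\log n)}\Big\}^{1/3}\right].$$

*If the inspections are also separated, the factor $1+\eta_0\log n$ can be removed.*

Thus, for bounded $g$, the rate of Theorem 3.1 is minimax for all $\eta_0$ in the separated case. In the non-separated case it is minimax for $\eta_0\le1/\log n$, and always within a factor of order $(\log n)^{1/3}$.

*Proof.* Here the constants depend on $g$. Let $\zeta$ be standard normal. The constant paths $Y\equiv\tau+\zeta$ and $Y\equiv\tau+n^{-1/2}+\zeta$ have zero turnover and give the bound $cn^{-1/2}$. This suffices if $\eta_0<n^{-1/2}$, so assume $\eta_0\ge n^{-1/2}$.

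Let $U$ be uniform on $[0,1)$. With probability $1-\eta_0$, a section is inert: its path is the constant $\tau\pm(2+U)$, with an independent fair sign. Otherwise it is active, with path

$$Y(s)=\tau-1+U+\mathbf 1\{X\le s\},$$

where the real variable $X$ is independent of $U$. For $0<\alpha\le\eta_0/2$, put $\psi(s)=(\alpha-|s-t|)_+/2$. We compare two choices of $\Pr(\text{active},X\le s)$:

$$\Phi_0(s)=\min\{\eta_0,(s-t+\eta_0)_+/2\},\qquad\Phi_1=\Phi_0+\psi.$$

Both functions are nondecreasing and 1-Lipschitz, so H1 holds. The targets $u=(1-\eta_0)/2+\Phi_j(t)$ differ by $\alpha/2$. Every $A_s$ contains all the inert sections with a plus sign, so $\eta(u)\le\eta_0$.

Given inspection ages $s<s'$, the two models differ only in the probabilities that a section is active with $X\le s$, with $s<X\le s'$, or with $X>s'$. Their chi-square divergence is

$$\frac{\psi(s)^2}{\Phi_0(s)}+\frac{\{\psi(s')-\psi(s)\}^2}{\Phi_0(s')-\Phi_0(s)}+\frac{\psi(s')^2}{\eta_0-\Phi_0(s')},$$

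with $0/0=0$. It vanishes unless one of the ages is within $\alpha$ of $t$. In that case put $d=s'-s$. The two outer terms are each at most $\alpha^2/\eta_0$. The middle denominator is at least $\min(d,\eta_0/2)/2$, and its numerator is at most $\min(d,\alpha)^2/4$. The sum is therefore at most

$$3\alpha^2/\eta_0+\alpha^2/\max(d,\alpha).$$

The Kullback–Leibler divergence is bounded by the chi-square divergence. Integrating over the ages, we find that the divergence between the samples is at most

$$Cn\alpha^3\{1/\eta_0+\log(e/\alpha)\}.$$

Take $\alpha=c_0\{n(1/\eta_0+\log n)\}^{-1/3}$. Since $\eta_0\ge n^{-1/2}$, we have $c_0n^{-1/2}/2\le\alpha\le c_0\eta_0$. The divergence is then at most $Cc_0^3\log(e/c_0)$, which is below one for small $c_0$.

In the separated case $d$ is bounded below, so the divergence is at most $Cn\alpha^3/\eta_0$. We then take $\alpha=c_0(\eta_0/n)^{1/3}$. $\square$

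Hypothesis H2 requires the gap between inspections to be random. The next result shows what happens when it is fixed.

**Theorem 3.3.** *Let $\sqrt{8/n}\le\delta\le1$. Suppose each section is read at all the ages $T,T+\delta,T+2\delta,\dots$ in $[0,1]$, with $T$ uniform on $[0,\delta]$ and independent of $Y$. For every estimator of $F(t,\tau)$, there is a process satisfying H1 and robustness, with continuous laws, for which the mean absolute error is at least $c(\delta/n)^{1/3}$. The constant $c>0$ is absolute.*

*Proof.* Put $\alpha=(\delta/n)^{1/3}\le\delta/2$ and $\psi(s)=\{\alpha-\mathrm{dist}(s,t+\delta\mathbb Z)\}_+$. For $j=0,1$, consider

$$Y(s)=\tau+s-t+j\psi(s)+\zeta,$$

with $\zeta$ standard normal. These paths are nondecreasing and parallel, and H1 holds because $2/\sqrt{2\pi}<1$. The two targets differ by $\Pr(0<\zeta<\alpha)\ge\alpha/3$.

In both models, successive readings differ by exactly $\delta$, so all the information is in $(T,Y(T))$. The divergence between the samples is $n\mathrm E\psi(T)^2/2=n\alpha^3/(3\delta)=1/3$. $\square$

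With $k$ regularly spaced inspections, $k\le\sqrt{n/8}$, the worst-case error is thus at least of order $(nk)^{-1/3}$. To match two randomly timed inspections, $k$ must be at least of order $\sqrt n$.

#### 3.2.3. *Kernel Correction and Limit Distribution*

Suppose now that $T$ and $T'$ are independent and uniform on $I$ and $I'$. Fix $\tau$ and a compact interval $I_0$ interior to $I$. Let $Z_i(t)=\mathbf 1\{Y_i(t)\ge\tau\}$ be the status of section $i$ at age $t$. Continuous monitoring of all the sections would give the empirical distribution function

$$\mathbb F_n(t)=\frac1n\sum_{i=1}^nZ_i(t).$$

Compute the estimators of Sec. 3.1 from the first $n_0=\lceil n/\log n\rceil$ sections. For each of the $N=n-n_0$ remaining sections, let $B_i(t)\in\{0,1\}$ be the prediction (12) made from its reading at $T'_i$. Let $K$ be a Lipschitz function supported on $[-1,1]$ with integral one, and write $K_h=K(\cdot/h)/h$. We define

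$$\tilde F_n(t)=\frac1N\sum_{i>n_0}\left[\int K_h(s-t)B_i(s)\,ds+|I|K_h(T_i-t)\{Z_i(T_i)-B_i(T_i)\}\right].$$

The process may depend on $n$, with $L$ fixed. Put

$$\kappa_n=\sup_{t\in I}\eta(F(t,\tau))+\sqrt{\log n/n}.$$

**Theorem 3.4.** *Under this design and H1, assume that $h=h_n\to0$ and*

$$\sup_{t\in I_0}\Big|\int K_h(s-t)F(s,\tau)\,ds-F(t,\tau)\Big|=o(n^{-1/2}). \tag{13}$$

*(i) If $\kappa_n=o(h)$, then $\tilde F_n(t)-\mathbb F_n(t)=o_P(n^{-1/2})$ for each $t\in I_0$.*

*(ii) If $\kappa_n=o(h^2)$, then $\sup_{I_0}|\tilde F_n-\mathbb F_n|=o_P(n^{-1/2})$.*

*Proof.* Let $\bar F=N^{-1}\sum_{i>n_0}Z_i$ and $W_i=Z_i-B_i$. For large $n$ and $t\in I_0$, we have $\tilde F_n(t)=\int K_h(s-t)\bar F(s)\,ds+E_n(t)$, where

$$E_n(t)=\frac1N\sum_{i>n_0}\Big\{|I|K_h(T_i-t)W_i(T_i)-\int K_h(s-t)W_i(s)\,ds\Big\}.$$

Firstly, $\bar F$ is an empirical distribution function, and $F(\cdot,\tau)$ varies by at most $Lh$ over a distance $h$. By the asymptotic equicontinuity of the uniform empirical process, the increments of $\bar F-F(\cdot,\tau)$ over such distances are uniformly $o_P(n^{-1/2})$. With (13), this shows that smoothing changes $\bar F$ by $o_P(n^{-1/2})$, uniformly on $I_0$. Also,

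$$\sup|\bar F-\mathbb F_n|=O_P(\sqrt{n_0}/n)=o_P(n^{-1/2}).$$

Secondly, integrating Corollary 3.1 over $T'_i$ gives $\Pr\{W_i(s)\ne0\}\le C\kappa_nz(s)^{-1/2}$. Given the preliminary estimators, the paths and the $T'_i$, the ages $T_i$ are independent and uniform. The terms of $E_n(t)$ are therefore conditionally independent and centred. Hence

$$\mathrm E\{E_n(t)^2\}\le\frac{|I|}N\int K_h(s-t)^2\Pr\{W_i(s)\ne0\}\,ds=O\Big(\frac{\kappa_n}{nh}\Big),$$

which proves (i).

Thirdly, conditional symmetrization with independent fair signs $\sigma_i$ gives

$$\mathrm E\sup_{I_0}|E_n|\le\frac2N\,\mathrm E\sup_{t\in I_0}\Big|\sum_{i>n_0}\sigma_iW_i(T_i)K_h(T_i-t)\Big|.$$

Order the terms by $T_i$ and sum by parts. The supremum is at most $O(1/h)$ times the largest absolute partial sum of the $\sigma_iW_i(T_i)$. By Doob's inequality, this largest sum has second moment at most $4N\Pr\{W_i(T_i)\ne0\}=O(N\kappa_n)$. Thus $\mathrm E\sup_{I_0}|E_n|=O(h^{-1}\sqrt{\kappa_n/n})$, which proves (ii). $\square$

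**Remark 3.1.** Consider a fixed process satisfying H1 and robustness, with continuous laws.

If $F(\cdot,\tau)$ has a Hölder derivative of any positive order, then (i) applies with an even kernel and $h=n^{-1/2}\log n$. In this case $\sqrt n\{\tilde F_n(t)-u\}$ converges in law to $\mathcal N(0,u(1-u))$, where $u=F(t,\tau)$.

If the third derivative is bounded, then (ii) applies with $h=n^{-1/5}$ and a signed kernel whose first two moments vanish. The limit on $I_0$ is a Brownian bridge composed with $F(\cdot,\tau)$. The ordinary Kolmogorov band around $\tilde F_n$ then has at least its nominal asymptotic coverage on $I_0$, although no crossing age is observed.

## 4. Illustrations

We evaluate the turnover in two models considered by Senga Kiessé et al. (2014). Hypothesis H2 is assumed throughout.

### 4.1. *Logistic Mixed Model*

On the logit scale, the cracking of a section is

$$\Lambda(s)=\frac{s-\theta_2-b_{sec}}{\theta_3+c_{sec}}.$$

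Suppose that $b_{sec}$ and $c_{sec}$ are independent and that $b_{sec}$ has density at most $L$. Suppose also that $c_{sec}$ is truncated so that $\theta_3+c_{sec}\ge\theta_3/2>0$. The laws are then continuous and H1 holds.

For $0<u<1$, let $\lambda_s$ be the upper $u$-quantile of $\Lambda(s)$. Up to a null set,

$$A_s=\{b_{sec}+\lambda_sc_{sec}\le s-\theta_2-\lambda_s\theta_3\}.$$

The slopes of $\Lambda$ are at most $2/\theta_3$, so $|\lambda_s-\lambda_{s'}|\le2/\theta_3$. Replacing the coefficient of $c_{sec}$ in $A_{s'}$ by $\lambda_s$ changes that event by probability at most $2L\,\mathrm E|c_{sec}|/\theta_3$. The modified event is nested with $A_s$. Since $A_s$ and $A_{s'}$ both have probability $u$, we obtain

$$\eta(u)\le2L\,\mathrm E|c_{sec}|/\theta_3.$$

At interior ages, Theorem 3.1 gives an error $O\{n^{-1/2}+(\mathrm E|c_{sec}|/n)^{1/3}\}$. If only the midpoint is random, the rate is $n^{-1/2}$, and the estimator makes no use of the logistic form.

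### 4.2. *Graded Readings*

Suppose that paths satisfying H1 and robustness are rounded down to a finite set of grades, such as the multiples of 5% used in the SDAM. Rounding preserves robustness, and it leaves $F(t,\tau)$ unchanged at the grades.

The difference $u-\Pr(A_s)$ is at most the probability of the highest grade $y$ with $F(s,y)>u$. If this probability is at most $1/m$ for all $s\in I\cup I'$, the error is

$$O\{n^{-1/2}+(nm)^{-1/3}\}.$$

Until the parametric rate is reached, this is the cube-root rate for a sample $m$ times larger. Atoms at 0% and 100% do not affect the bound, provided the quantile of interest avoids them on $I\cup I'$.

## 5. Discussion

In the SDAM, robustness serves only to turn fitted laws into individual curves. Under H1–H2 and without ties, it is enough by itself to give the root-$n$ rate that would otherwise come from the Weibull model. The estimator remains valid when the hypothesis fails, and its error at a given quantile depends only on the turnover at that quantile. The schedule matters as well, since a fixed gap between inspections can leave the cube-root rate in place.

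The results have several limits. The readings are taken as exact, the inspection ages must not depend on the condition of the section, and the limit distribution is proved only for independent uniform ages. A factor of at most $(\log n)^{1/3}$ remains between our bounds when close inspections are possible and the turnover exceeds $1/\log n$. The constants have not been optimized, and no numerical study is given. For practical sample sizes, a version that reuses all the sections at every step would be desirable, but the present proof does not cover it.
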